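# UNAVOIDABLE BELIEF REVISION: LEARNING LAWS FROM DATA IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An agent whose prior over worlds gives every finite body of data positive probability can always condition, and never has to revise a full belief. We show that reliability can rule this policy out when binary facts may arrive in any order, even for agents without computational limits. There is a universal law whose probability every such prior drives to zero on some complete presentation of some world that obeys it. We then determine, for every Boolean constraint language, how many revisions an agent who conditions whenever possible needs, in the worst case, to learn the truth values of $k$ laws of that language. The answer is $0$, $k-1$ or $k$. It is $k$ exactly for the languages on the hard side of Schaefer's dichotomy for satisfiability.

## 1. REVISION AND CONDITIONING

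An agent whose beliefs are contradicted by experience has to repair them, and the theory of Alchourrón, Gärdenfors and Makinson (1985) (AGM) tells him how. The Bayesian recommends prevention instead. If one starts with positive probability for everything one might observe, then conditioning absorbs each new datum and nothing ever needs repair. On this view, belief revision is the remedy for an avoidable mistake, the mistake of having been certain.

Kelly, Schulte and Hendricks (1997) asked whether the AGM norms help or hinder the search for truth. They showed that every theory discovery problem solvable by an ideal agent has an AGM solution, and they closed by asking, among other things, what happens if the facts may come in any order. Baltag, Gierasimczuk and Smets (2016) have since shown that revision by a fixed plausibility ordering can settle every question that can be settled in the limit, whatever the order of the data. These results say that revision is harmless. They do not say that it is needed. For data in a fixed order, conditioning on a suitable prior is also as reliable as any method (Juhl, 1993). The familiar proofs that conditioning restricts inquiry assume that the agent is computable (Putnam, 1963; Osherson *et al.*, 1988; Juhl, 1993).

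In this paper we show that revision is needed, and we count how much of it. Our agents have probabilities over worlds made of binary facts. They condition on each fact of positive probability, and may respond as they like to a fact of probability zero. They must converge to the truth values of some refutable laws, in every world and for every order of the facts. For $k$ laws, a simple AGM method succeeds with at most $k$ revisions. How many of these can probability save in the worst case? We answer this for every language of Boolean constraints (proposition 3). For three narrow families of languages it saves them all. For the other languages that Schaefer (1978) classified as tractable it saves exactly one. For all remaining languages it saves none. With countably many laws, infinitely many revisions can be forced as soon as the language can connect one fact with another.

Some related failures of conditioning are well known. An instance can disconfirm a law (Good, 1967). Martingale convergence can fail when the data are indexed by arbitrary finite sets (Dieudonné, 1950). Most priors, in the sense of category, are inconsistent (Freedman, 1965). These results leave room for a well chosen prior. Belot's (2013) argument covers all open-minded priors, but it concerns hypotheses that no method decides in every world. Closest in spirit is the argument of Robins and Ritov (1997) that, in a continuous statistical model, estimators which ignore the sampling design cannot be uniformly consistent. Our impossibility results concern mere convergence, hold for every prior that can condition on all possible data, and involve laws that a falsificationist learns without attending to the order at all.

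## 2. LAWS AND CREDAL METHODS

A *world* is an infinite binary sequence $\varepsilon$. A *fact* is an equation $x=v$ giving the value at one position $x$. A *data sequence* $e$ is a finite, consistent sequence of facts, and $[e]$ is the set of worlds in which they hold. A binary string of length $m$ counts as a data sequence about the first $m$ positions. A *presentation* of $\varepsilon$ is an infinite sequence $s$ of facts true in $\varepsilon$ that mentions every position. We write $s|n$ and $\varepsilon|n$ for initial segments and $e^\frown q$ for concatenation.

A *law* is a closed set of worlds. Data $e$ *refute* the law $\mathcal F$ if $\mathcal F\cap[e]=\emptyset$, and are *consistent* with it otherwise. Thus a false law is eventually refuted on every presentation. We use the compactness of the space of worlds freely.

A *credence* is a finitely additive probability on the algebra generated by the laws. It is *regular* if it gives every $[e]$ positive probability.

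**Definition 1** *Credal Methods*

*A* credal method *assigns a credence $P_e$ to each data sequence $e$, so that $P_e([e])=1$ and*

$$P_{e^\frown q}=P_e(\,\cdot\mid[q])\quad\text{whenever } P_e([q])>0.$$

*If instead $P_e([q])=0$, the method makes a* revision *at $e^\frown q$.*

The credence adopted at a revision may depend on the whole history. The methods that never revise are exactly those that condition a regular prior.

A credal method also has full beliefs. Let $\delta(e)$ be the *support* of $P_e$: the set of worlds all of whose finite sets of facts have positive probability. By compactness, $\delta(e)$ is a nonempty subset of $[e]$, and it meets $[q]$ just in case $P_e([q])>0$. In that case $\delta(e^\frown q)=\delta(e)\cap[q]$. So $\delta$ is data retentive, consistent, stubborn and timid, the four properties by which Kelly *et al.* characterize AGM methods. A revision in our sense is precisely a refutation of these full beliefs.

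**Definition 2** *Discovery and Being Misled*

*A credal method* discovers *a set $\Lambda$ of laws $\iff$ for each world $\varepsilon$, each presentation $s$ of $\varepsilon$ and each $\mathcal F\in\Lambda$, $P_{s|n}(\mathcal F)$ converges to $1$ if $\varepsilon\in\mathcal F$ and to $0$ otherwise.*

*It is* misled *about $\mathcal F$ $\iff$ $P_{s|n}(\mathcal F)$ converges to $0$ on some presentation $s$ of some world in $\mathcal F$.*

Discovery is the probabilistic form of piecemeal discovery. We say that a regular prior discovers $\Lambda$ if the method that conditions it does. All our successful methods will be countably additive. The lower bounds in the main result assume only finite additivity and that the method is not misled.

## 3. PROBABILITY ON GROVE SPHERES

Let $\nu_0,\dots,\nu_r$ be countably additive probabilities such that each $[e]$ is positive under at least one of them. The *layered* method they determine sets $P_e=\nu_j(\,\cdot\mid[e])$ for the least $j$ with $\nu_j([e])>0$. It revises only when $j$ increases, hence at most $r$ times. Its full beliefs come from a single system of spheres in the sense of Grove (1988), whose $j$th sphere is the union of the supports of $\nu_0,\dots,\nu_j$. So they are repetitively AGM. This way of combining probability with full belief is standard (Spohn, 1986; van Fraassen, 1995).

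The following elementary facts set the baseline. The first adapts proposition 3 of Kelly *et al.*, and the second is a version of Juhl's result.

**Proposition 1** *Let $\Lambda$ be a countable set of laws.*

1. *Some credal method discovers $\Lambda$.*
2. *If the positions are always presented in the order $0,1,2,\dots$, then a regular prior suffices.*
3. *If $\Lambda$ has $k$ members, then a layered method discovers it with at most $k$ revisions.*

Proof: List the laws. For each $e$, start with $[e]$ and run through the list, intersecting with each law whenever the result is nonempty. By compactness some world $d_e$ survives. Fix $\varepsilon$ and $l$. If $e$ is true in $\varepsilon$ and refutes the false laws among the first $l$, then $\varepsilon$ survives the first $l$ steps, so $d_e$ agrees with $\varepsilon$ about those $l$ laws.

(1) At the outset and at each revision, adopt the point mass at $d_e$. If there is a last such choice, it agrees with every fact and so is $\varepsilon$. Otherwise, for each $l$, the choices are eventually right about the first $l$ laws.

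(2) For each string $a$ put weight $2^{-|a|^2}$ on $d_a$, and normalize. Consider the weight in $[\varepsilon|n]$. Initial segments of $\varepsilon|n$ contribute at least $2^{-n^2}$. For large $n$ all of this lies on worlds right about the first $l$ laws, since the finitely many wrong $d_{\varepsilon|m}$ have been excluded. Proper extensions of $\varepsilon|n$ contribute at most $\sum_{j\ge1}2^{j-(n+j)^2}=o(2^{-n^2})$.

(3) Let $\mathcal S_j$ be the closed set of worlds that violate at most $j$ of the laws, for $0\le j\le k$. Omitting empty sets, let $\nu_j$ put positive weights on a countable dense subset of $\mathcal S_j$. Suppose $\varepsilon$ violates exactly $j$ laws. Once these are refuted, $\nu_j$ is in force, and every world in $\mathcal S_j\cap[e]$ violates just those laws. □

The measures do no work in (3), since the spheres alone already find the truth. The question is whether better measures would let us do with fewer spheres.

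## 4. THE INDUCTIVE LEAP

Arrange the positions in a table with infinitely many infinite rows. Think of a row as a species, and of the value 1 as saying that a given member is black. Let $\mathcal U$ be the law that each species is uniform in this respect, with at most one exception. That is, no row contains both two 1s and two 0s. This is a universal sentence in one binary relation and identity. One can learn it by believing it until it is refuted. It turns out that something close to this leap is compulsory.

**Proposition 2** *Suppose a credal method discovers $\{\mathcal U\}$. Then each data sequence consistent with $\mathcal U$ has an extension $e$, also consistent with $\mathcal U$, such that $\delta(e)$ entails that every row not mentioned in $e$ obeys the law.*

Proof: There is an extension $e$ consistent with $\mathcal U$ such that $P_{e'}(\mathcal U)\ge1/2$ for all further extensions $e'$ consistent with $\mathcal U$. Otherwise we could alternately push the credence below $1/2$ and report the next position, always staying consistent with $\mathcal U$. That would present a world in $\mathcal U$ on which the method fails. (This is the locking argument of Blum and Blum, 1975.)

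Suppose some world in $\delta(e)$ has two 1s and two 0s in an unmentioned row. These four facts have joint probability $c>0$ under $P_e$. For each other position $x$ in the row, let $\beta(x,1)$ report the two 0s and then $x=1$. Let $\beta(x,0)$ report the two 1s and then $x=0$. Either may follow $e$ without refuting $\mathcal U$.

A lawful row with two 0s has at most one 1, and conversely. So for fixed $v$ the sets $\mathcal U\cap[\beta(x,v)]$ are pairwise disjoint. Hence for some $x$ we have $P_e(\mathcal U\cap[\beta(x,v)])<c/4$ for both $v$. But the four facts entail that one of $\beta(x,0),\beta(x,1)$ is true, so one of them has probability at least $c/2$. On receiving that one the method conditions, and its credence in $\mathcal U$ falls below $1/2$, a contradiction. □

## 5. HOW MANY REVISIONS?

Not every law behaves like $\mathcal U$. To find the boundary, we sort laws by the connections they assert among facts.

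A *language* $L$ is any set of finitary relations on $\{0,1\}$. An *$L$-law* is a countable conjunction of facts and of *constraints* $R(x_1,\dots,x_n)$, where $R\in L$ and the $x_i$ are positions. Every law is an $L$-law for some $L$. For example, $\mathcal U$ needs only the relation $\neg w\vee\neg x\vee y\vee z$.

An operation on $\{0,1\}$ *preserves* $L$ if each relation in $L$ is closed under its coordinatewise application. It is *idempotent* if it returns $v$ whenever all its arguments are $v$. Every $L$-law, and every $[e]$, is closed under the idempotent operations that preserve $L$.

**Definition 3** *Kinds of Language*

1. *$L$ is* unary *$\iff$ each of its relations is a product of subsets of $\{0,1\}$.*
2. *$L$ is* flat *$\iff$ it is preserved by one of $x\oplus y\oplus z$, $\;x\wedge(y\vee\neg z)$, $\;x\vee(y\wedge\neg z)$.*
3. *$L$ is* tractable *$\iff$ it is preserved by one of $x\oplus y\oplus z$, $\;x\wedge y$, $\;x\vee y$, $\;\mathrm{majority}(x,y,z)$.*

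Unary languages are flat. Flat languages are tractable (put $z=x$ in the last two flat operations). Linear equations modulo 2 form a flat language. So do equalities together with prohibitions of the form "these positions are not all 1". The single relation $x\to y$ is tractable but not flat, as are the Horn clauses and the clauses with two literals.

The name "tractable" reflects Schaefer's theorem: for finite $L$, consistency of finite $L$-laws is decidable in polynomial time if $L$ is tractable, and is NP-complete otherwise (see Chen, 2009, for this formulation). We make no assumption about P and NP.

Let $r(L,k)$ be the least $r$ such that every set of at most $k$ $L$-laws is discovered by some credal method that makes at most $r$ revisions on each presentation. Our main result is the following.

**Proposition 3** *The Exact Need for Revision*

*Let $L$ be any language.*

1. *For every $k\ge1$,*
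$$r(L,k)=\begin{cases}0&\text{if $L$ is flat,}\\ k-1&\text{if $L$ is tractable but not flat,}\\ k&\text{if $L$ is not tractable.}\end{cases}$$
*The upper bounds are attained by layered methods with at most $r(L,k)+1$ layers. The lower bounds hold for all credal methods that are misled about none of the laws.*

2. *If $L$ is unary, every countable set of $L$-laws is discovered by a regular prior. Otherwise there is a countable set of $L$-laws such that each credal method misled about none of them revises infinitely often on some presentation.*

In particular, **every single $L$-law can be learned by conditioning a regular prior if and only if $L$ is tractable.**

The lower bounds are proved in section 6 and the upper bounds in section 7. For the former we need some known facts about expressive power. Call a relation *definable* in $L$ if it results from a finite $L$-law by existentially quantifying some positions, which we call *auxiliary*.

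**Proposition 4**

1. (Schaefer, 1978, theorem 3.0) *If $L$ is not tractable, every relation on $\{0,1\}$ is definable in $L$.*
2. *If $L$ is not flat, then $x\to y$ is definable in $L$.*
3. *If $L$ is not unary, then there are a definable binary relation $R$ and values $u,u'$ such that $u$ occurs as a first coordinate in $R$ and $u'$ as a second, but $(u,u')\notin R$.*

Part (2) can be read off Post's (1941) classification. Short proofs of (2) and (3) appear in the appendix.

## 6. FORCING REVISIONS

In proposition 2, a possible violation of the law made certain lawful observations much more probable than the law itself could make them. We now isolate this pattern.

**Definition 4** *Traps*

*Let $\mathcal C$ be a law about a set $B$ of positions. A* trap *for $\mathcal C$ consists of a law $\mathcal D$ about $B$, the* decoy, *and nonempty data sequences $\beta(i,v)$ about $B$, the* baits, *for $i\in\omega$ and $v\in\{0,1\}$, such that:*

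1. *each bait is consistent with $\mathcal C$;*
2. *for fixed $v$, the sets $\mathcal C\cap[\beta(i,v)]$ are pairwise disjoint;*
3. *$\mathcal D$ entails every fact of every bait, except perhaps its last, and $\mathcal D\subseteq[\beta(i,0)]\cup[\beta(i,1)]$ for each $i$.*

Two traps will suffice.

*The row trap.* Here $\mathcal C$ says that the row $x_0,x_1,\dots$ does not contain both two 1s and two 0s. The decoy says that it begins $1,1,0,0$. The baits are

$$\beta(i,1)=(x_2=0,\ x_3=0,\ x_{i+4}=1),\qquad \beta(i,0)=(x_0=1,\ x_1=1,\ x_{i+4}=0).$$

*The pair trap.* Take $R,u,u'$ as in proposition 4(3). Here $\mathcal C$ says that $R(x_i,y_i)$ for all $i$. The decoy says that $x_i=u$ and $y_i=u'$ for all $i$. For both values of $v$,

$$\beta(i,v)=(y_0=u',\ \dots,\ y_{i-1}=u',\ x_i=u).$$

Each bait mentions at most one member of each pair, so it is consistent with $\mathcal C$. For $i<j$, the $i$th and $j$th baits together assert $x_i=u$ and $y_i=u'$, which $\mathcal C$ forbids.

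One trap lowers the probability of a law for a while. By overlapping traps we can keep it low forever, while still reporting every fact.

**Proposition 5** *Let the positions be partitioned into blocks, and let $\mathcal F$ be the conjunction of one law about each block. Suppose infinitely many of these laws come with traps. Let $P$ be a credence, let $e$ be consistent with $\mathcal F$, and suppose that*

$$(*)\qquad P([e']\cap\mathcal D\cap\mathcal D')>0$$

*whenever $e'$ extends $e$ and is consistent with $\mathcal F$, and $\mathcal D,\mathcal D'$ are the decoys of two distinct blocks that $e'$ does not mention. Then $e$ extends to a presentation $s$ of a world in $\mathcal F$ such that $P(\mathcal F\mid[s|n])$ is always defined and converges to $0$.*

Proof: We build $s$ in rounds $t=0,1,\dots$. Round $t$ begins with data $e_t$ consistent with $\mathcal F$ and a trap block $B_t$, with decoy $\mathcal D_t$, that is not mentioned in $e_t$ and contains no position $\le t$. Start with $e_0=e$ and any such $B_0$.

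Choose a fact $q$ about position $t$ such that $e_t{}^\frown q$ is consistent with $\mathcal F$. Choose a trap block $B_{t+1}\ne B_t$ that is not mentioned in $e_t$ and contains no position $\le t+1$. Put

$$\mathcal E=[e_t{}^\frown q]\cap\mathcal D_t\cap\mathcal D_{t+1},\qquad c=P(\mathcal E).$$

By $(*)$, $c>0$. Consider the baits of $B_t$. By condition 2 and finite additivity, there is an $i$ such that

$$P(\mathcal F\cap[\beta(i,v)])\le 2^{-t-1}c\quad\text{for both } v.$$

By condition 3, one of these two baits, call it $\beta$, has $P(\mathcal E\cap[\beta])\ge c/2$. Let $e_{t+1}=e_t{}^\frown\beta^\frown q$. This is consistent with $\mathcal F$, by condition 1 and because $\mathcal F$ constrains the blocks separately. It does not mention $B_{t+1}$. So the construction continues. Every position is eventually reported and $\mathcal F$ is closed, so the result presents a world in $\mathcal F$.

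Now let $s|n$ contain all of the bait $\beta$ of round $t$ but not all of the bait of round $t+1$. Since $\mathcal D_{t+1}$ entails the part of the latter reported so far,

$$\mathcal E\cap[\beta]\subseteq[s|n]\subseteq[\beta].$$

Hence $P([s|n])\ge c/2$ and $P(\mathcal F\mid[s|n])\le2^{-t}$. Every sufficiently large $n$ is of this kind for some $t$, and $t$ grows without bound with $n$. □

For $\mathcal U$, the failure does not even require an adversary to pick the observations one by one.

**Proposition 6** *Every regular prior is misled about $\mathcal U$. Moreover, for each regular prior there are a world in $\mathcal U$ and a distribution giving every position positive probability such that, if positions are drawn independently from it and their values are reported, the posterior probability of $\mathcal U$ converges to $0$ almost surely.*

Proof: Apply proposition 5 with the row trap in each row. The decoys are finite sets of facts, so regularity gives $(*)$. Let $n_0,n_1,\dots$ list the positions in order of first appearance in the resulting presentation, and draw $n_i$ with probability proportional to $2^{-i^2}$. The chance that some later member of the list is drawn before $n_i$ is at most $\sum_{j>i}2^{i^2-j^2}\le4^{-i}$. By the Borel–Cantelli lemma this almost surely happens for only finitely many $i$. So from some time on, the positions drawn form an initial segment of the list, whose length tends to infinity. The posterior depends only on the set of facts reported, so it converges to $0$. □

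The remaining arguments use two observations.

*Positivity.* Suppose a method is not misled about a law $\mathcal G$, and makes no revision after $e$ on data consistent with $\mathcal G$. Then $P_e(\mathcal G\cap[e'])>0$ for each extension $e'$ of $e$ consistent with $\mathcal G$. Otherwise, continue $e'$ to a presentation of a world in $\mathcal G$. The method only conditions, so its credence in $\mathcal G$ is $0$ from $e'$ on.

*Auxiliary positions.* We may use definable relations as though they belonged to $L$. Replace each constraint by its definition, with auxiliary positions of its own that are added to its block. Use the same replacement in every law containing that constraint. An assignment to the original positions satisfies a set of constraints just in case it extends to one satisfying their replacements. So traps remain traps, and a law still entails any law formed from some of its constraints.

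Proof of proposition 3(1), lower bounds: We arrange blocks in levels, with infinitely many blocks at each level. Each block has a *weak* condition, and a *strong* condition obtained by adding constraints to the weak one.

If $L$ is not tractable, use levels $1,\dots,k$. Each block is a row. The weak condition is empty, and the strong condition is the law of the row trap. Proposition 4(1) makes it available.

If $L$ is tractable but not flat, assume $k\ge2$ and use levels $2,\dots,k$. Each block has positions $p,p',x_i,y_i$ for $i\in\omega$. The weak condition says that $p\to x_i$ and $y_i\to p'$ for all $i$. The strong condition adds $x_i\to y_i$ for all $i$. These are available by proposition 4(2). The pair trap for implication, with $(u,u')=(1,0)$, is a trap for the strong condition, because setting $p=0$ and $p'=1$ satisfies the weak constraints.

In both cases, each block has a finite set $b$ of facts that is consistent with the weak condition and, together with it, entails the decoy. In the first case $b$ is the decoy itself. In the second, $b$ says that $p=1$ and $p'=0$.

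Let $\mathcal F_j$ impose the strong condition on the blocks of level $\le j$ and the weak condition on the rest. Then $\mathcal F_k\subseteq\dots\subseteq\mathcal F_1$. Consider a method misled about none of these $k$ laws. In the first case it is not misled about $\mathcal F_0$ either, since that is the set of all worlds.

We claim that if $j$ is a level and $e$ is consistent with $\mathcal F_j$, then some extension of $e$ consistent with $\mathcal F_{j-1}$ produces a further revision. Suppose not. Let $e'$ extend $e$ consistently with $\mathcal F_j$, and take two blocks of level $j$ that $e'$ does not mention. Adding to $e'$ the facts $b$ of both blocks gives data $e''$ consistent with $\mathcal F_{j-1}$, and

$$\mathcal F_{j-1}\cap[e'']\subseteq[e']\cap\mathcal D\cap\mathcal D'.$$

By positivity the left side has positive probability under $P_e$. So proposition 5 applies to $P_e$ and $\mathcal F_j$, with the traps of level $j$. The presentation it supplies stays consistent with $\mathcal F_{j-1}$, so along it the method only conditions $P_e$. The method is therefore misled about $\mathcal F_j$, a contradiction.

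Start from the empty sequence and apply the claim to the levels in decreasing order. This produces $k$ revisions in the first case and $k-1$ in the second. □

Proof of proposition 3(2), lower bound: Suppose $L$ is not unary. Take blocks $B_0,B_1,\dots$, each with a pair trap for the relation given by proposition 4(3). Let $\mathcal G_n$ impose the law of the trap on the blocks $B_t$ with $t\ge n$. Let $\Lambda$ consist of all the $\mathcal G_n$ and all intersections of two decoys. The latter are conjunctions of facts, and hence $L$-laws.

Consider a method misled about no member of $\Lambda$, and suppose it makes no further revision on any extension of some $e$. Choose $n$ so that $e$ mentions no $B_t$ with $t\ge n$. Positivity, applied to intersections of two decoys, gives $(*)$ for $P_e$ and $\mathcal G_n$. So the method is misled about $\mathcal G_n$, a contradiction.

Hence every data sequence has an extension producing a further revision. Alternating such extensions with reports of successive positions yields a presentation with infinitely many revisions. □

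## 7. AVOIDING REVISIONS

A prior escapes the traps if violations of the laws never predict lawful data better than the laws do. We first show that this is enough.

Fix laws $\mathcal F_1,\dots,\mathcal F_k$. For a binary string $a$, let $I(a)$ be the set of $i$ such that $a$ does not refute $\mathcal F_i$, and put

$$\mathcal F^a=[a]\cap\bigcap_{i\in I(a)}\mathcal F_i .$$

Each world in $\mathcal F^a$ obeys exactly the laws with indices in $I(a)$.

**Proposition 7** *Suppose each nonempty $\mathcal F^a$ carries a countably additive probability $\mu_a$, and that these satisfy*

$$(**)\qquad \mu_a([\tau])\ge\mu_b([\tau])$$

*whenever $|a|=|b|=m$, $I(b)\subsetneq I(a)$, and $\tau$ is a finite set of facts about positions $\ge m$ that is consistent with $\mathcal F^a$. Then a regular, countably additive prior discovers $\{\mathcal F_1,\dots,\mathcal F_k\}$.*

Proof: Put $w(a)=4^{-|a|(k+1-|I(a)|)}$. These weights sum to at most $2$. Let the prior be the normalization of $\sum_a w(a)\mu_a$, taken over the $a$ with $\mathcal F^a\neq\emptyset$.

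Fix $\varepsilon$, and let $I$ index the laws true in it. For all large $m$ we have $I(\varepsilon|m)=I$, and so $\varepsilon\in\mathcal F^{\varepsilon|m}$. Hence every data sequence true in $\varepsilon$ has positive probability. Since $\varepsilon$ is arbitrary, the prior is regular.

Call a world *right* if it obeys exactly the laws indexed by $I$. Take $n$ with $I(\varepsilon|n)=I$, and let $e$ be true in $\varepsilon$ and mention all positions below $n$. Consider a string $a$ of length $m$ with $\mu_a([e])>0$.

Case 1: $m\le n$. Then $a=\varepsilon|m$, so $I(a)\supseteq I$. The worlds in $\mathcal F^a\cap[e]$ obey all the true laws, and $e$ refutes the others. So they are all right.

Case 2: $m>n$. Then $a$ extends $\varepsilon|n$, so $I(a)\subseteq I$. If $I(a)=I$, all of $\mathcal F^a$ is right. Otherwise $w(a)\le4^{-m}w(\varepsilon|m)$. Let $\tau$ consist of the facts of $e$ about positions $\ge m$. It is true in $\varepsilon$, so by $(**)$,

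$$\mu_a([e])\le\mu_a([\tau])\le\mu_{\varepsilon|m}([\tau])=\mu_{\varepsilon|m}([e]).$$

There are at most $2^m$ such strings $a$. Together they put at most $2^{-m}$ times as much weight on $[e]$ as $\varepsilon|m$ does, and the latter weight lies on right worlds.

Summing over $m>n$, the wrong worlds in $[e]$ have at most $2^{-n}$ times the probability of the right ones. On any presentation of $\varepsilon$, we may take $n$ as large as we please by waiting long enough. □

Proof of proposition 3(1), upper bounds: For languages that are not tractable, use proposition 1(3). The other cases are as follows.

*$L$ is preserved by $x\oplus y\oplus z$.* Each nonempty $\mathcal F_i$ is a coset of a closed subgroup $V_i$ of $(\mathbb Z/2)^\omega$. A nonempty $\mathcal F^a$ is a coset of the group $V^a$ of sequences that vanish below $|a|$ and lie in every $V_i$ with $i\in I(a)$. Let $\mu_a$ be the Haar probability on this coset. In the situation of $(**)$ we have $V^a\subseteq V^b$. If $\pi$ is the projection onto the positions of $\tau$, then

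$$\mu_a([\tau])=\frac1{|\pi V^a|}\ge\frac1{|\pi V^b|}\ge\mu_b([\tau]).$$

So proposition 7 applies, and no revision is needed.

*$L$ is preserved by $x\wedge(y\vee\neg z)$.* Each nonempty $\mathcal F^a$ is compact and closed under $\wedge$, so it has a coordinatewise least member $d^a$. Let $\mu_a$ be the point mass at $d^a$. For $(**)$, suppose $\tau$ holds in $d^b$ and in some $z\in\mathcal F^a$. The world $d^b\wedge(d^a\vee\neg z)$ obeys the laws indexed by $I(b)$, since all three arguments do. It extends $b$, since $d^a$ and $z$ agree below $m$. So it lies in $\mathcal F^b$, and minimality gives

$$d^b\le d^a\vee\neg z.$$

Where $\tau$ reports 1, both $d^b$ and $z$ are 1, so $d^a$ is 1. Where $\tau$ reports 0, $d^a$ is 0 because $d^a\le z$. Thus $\tau$ holds in $d^a$, and proposition 7 applies. The third flat case follows by exchanging 0 and 1.

*$L$ is tractable and $k=1$.* We may assume that the law $\mathcal F$ is nonempty and that $L$ is preserved by $\wedge$, $\vee$ or majority. Fix a reference world $z$. It is the constant 0 world for $\wedge$, the constant 1 world for $\vee$, and any member of $\mathcal F$ for majority.

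Given $y,y'\in\mathcal F\cap[a]$, form $y\wedge y'$, $y\vee y'$ or $\mathrm{majority}(y,y',z)$, respectively. The result lies in $\mathcal F\cap[a]$ and agrees with $z$ wherever $y$ or $y'$ does. By compactness, each nonempty $\mathcal F\cap[a]$ therefore has a member $d^a$ that agrees with $z$ wherever any member does. For $b$ refuting $\mathcal F$, let $d^b$ begin with $b$ and agree with $z$ thereafter. Use the point masses at these worlds. In the situation of $(**)$, if $\tau$ holds in $d^b$ then it holds in $z$. It also holds in some member of $\mathcal F\cap[a]$, so it holds in $d^a$. Again proposition 7 applies.

*$L$ is tractable and $k\ge2$.* Keep the layers $\nu_0,\dots,\nu_{k-2}$ of proposition 1(3). They succeed in all the worlds of $\mathcal S_{k-2}$. The remaining worlds, if any, are partitioned by the sets $[a]$, where $a$ ranges over the minimal strings with $|I(a)|\le1$. For each such $a$, let $\rho_a$ be a regular prior discovering the one unrefuted law, as just constructed. If no law is unrefuted, let it be the uniform measure.

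Let the last layer be a mixture, with positive weights, of the measures $\rho_a(\,\cdot\mid[a])$. It is positive on every $[e]$ that misses $\mathcal S_{k-2}$. Once the data entail $a$, the method's credence is $\rho_a(\,\cdot\mid[e])$, so it succeeds in these worlds too. There are at most $k$ layers, and so at most $k-1$ revisions. □

Proof of proposition 3(2), upper bound: If $L$ is unary, each nonempty $L$-law is a conjunction of facts. Discard empty laws and list the others. Let $D_m$ be the set of worlds obtainable by starting from a world that is 0 from position $m$ on, and repeatedly overwriting it with all the facts of one of the first $m$ laws. Two positions $\ge m$ that each of these laws treats alike always receive the same value, so $D_m$ is finite.

Order $D_m$ linearly so that, whenever two worlds differ about the first $m$ laws, the one obeying the earliest law on which they differ comes first. Let $\rho_m$ be a probability on $D_m$ with positive weights, each at most $2^{-m}/|D_m|$ times the preceding one. The prior $\sum_{m\ge0}2^{-m-1}\rho_m$ is regular.

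Fix $\varepsilon$ and $l\le n$. Call a world right if it agrees with $\varepsilon$ about the first $l$ laws. On any presentation of $\varepsilon$, the data $e$ eventually refute the false laws among these and exclude all members of $D_0,\dots,D_n$ other than $\varepsilon$.

Let $m>n$, and suppose $d\in D_m\cap[e]$ is wrong. Overwriting $d$ with the true laws among the first $l$ only inserts facts true in $\varepsilon$. It therefore yields a right member of $D_m\cap[e]$ that precedes $d$. So the first member of $D_m\cap[e]$, if there is one, is right, and the others together have at most $2^{-m}$ times its weight. Hence the wrong worlds in $[e]$ have at most $2^{-n}$ times the probability of the right ones. Since $n$ is arbitrary, the prior discovers the laws. □

## 8. REVISION, CONDITIONING, AND COMPLEXITY

We began with the suggestion that an agent needs belief revision only if he has been careless enough to be certain. When the order of the facts is fixed, reliability about laws offers no objection to this suggestion. When the order is arbitrary, it does. An agent who conditions whenever he can, and who is to learn $\mathcal U$, must at some point become certain about species he has never examined. For $k$ laws in a language that is not tractable, he may need as many revisions as the plain AGM method that believes as many of the laws as it can.

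These conclusions concern success in every world and every order. They are compatible with the theorem that, for each fixed order, a countably additive prior assigns probability one to its own success. They also concern probabilities over worlds. An agent whose prior treats the order of arrival as evidence about unobserved facts falls outside definition 1. But an agent who regards the sampling distribution as independent of the world has exactly the posteriors of proposition 6.

Although no agent in this paper is required to compute anything, the boundary for learning single laws without revision is the boundary Schaefer found for satisfiability. The proofs show why. The operations that combine solutions in the tractable cases also supply a lawful rival for each violation. In their absence, the language can define the row trap.

Several questions remain. What is the classification when facts may take three or more values? Which individual first-order laws can be learned by conditioning alone? And how much revision is needed when the observations are noisy?

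## APPENDIX: PROOF OF PROPOSITION 4

Part (1) is Schaefer's theorem as cited. The constants in his definitions are supplied by our facts.

Proof of (2): We use the theorem of Geiger (1968) that a nonempty relation on a finite set is definable from given relations by conjunction, equality and existential quantification just in case it is closed under every operation preserving them. Apply it to $L$ together with $\{0\}$ and $\{1\}$. Equalities can be removed from a definition of $x\to y$ by identifying variables. This never identifies $x$ with $y$, since $(0,1)$ satisfies the relation.

So if $x\to y$ is not definable, some idempotent operation $f$ preserving $L$ is not monotone. Take tuples $\bar u\le\bar w$ with $f(\bar u)=1$ and $f(\bar w)=0$. Put $x$ in the places where both are 1, $y$ where they differ, and $z$ where both are 0. This gives an idempotent $h(x,y,z)$ preserving $L$, with $h(1,0,0)=1$ and $h(1,1,0)=0$.

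Case 1: $\wedge$ preserves $L$. Then so does $x\wedge h(x,z,y\wedge z)$, which equals $x\wedge(y\vee\neg z)$.

Case 2: $\vee$ preserves $L$. Then so does $x\vee h(y\vee z,z,x)$, which equals $x\vee(y\wedge\neg z)$.

Case 3: neither does. Then every idempotent binary operation preserving $L$ is a projection. Hence $h(x,y,y)=x$ and $h(x,x,y)=y$. If $h(x,y,x)=y$, then $h$ is $x\oplus y\oplus z$. Otherwise $h(x,y,x)=x$, and then $h(h(x,y,z),x,h(x,z,y))$ is $x\oplus y\oplus z$.

In each case $L$ is flat.

Proof of (3): Some $S\in L$ omits a tuple in the product of its projections. Choose a minimal set $J$ of coordinates on which that tuple agrees with no member of $S$. Then $|J|\ge2$. Keep two coordinates in $J$ free, fix the rest of $J$ at the tuple's values by means of facts, and quantify all but the two free coordinates. The resulting relation omits the tuple's pair of values $(u,u')$. By the minimality of $J$, each of $u,u'$ occurs in its own coordinate. □
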